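# A Staircase of Optimal Deployment Complexities for Non-convex Problems with a Known Loss and Decision-Dependent Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

How many decisions must be deployed to find an $\epsilon$-stationary point in performative prediction when the loss is known? We consider a Lipschitz loss, a Wasserstein-Lipschitz distribution map, and an $H$-smooth objective with initial gap $\Delta$. A deployment reveals the induced distribution, and computation with the loss is free. Let $T=H\Delta/\epsilon^2$, and let $\kappa$ be the sensitivity of the map times the Lipschitz constant of the loss in the data.

For every integer $k\ge1$ and every fixed ratio $\epsilon/\kappa\in(\sqrt{4k-3},\sqrt{4k+1})$, we prove that the optimal number of deployments, in the worst case over losses and dimensions, is $T^{1/k+o(1)}$. For $\epsilon<\kappa$ and large $T$, no dimension-free bound exists. If $d+1$ decisions can be deployed per round in dimension $d$, the optimal number of rounds follows the same staircase with breakpoints $2\sqrt k$. For fixed $\epsilon/\kappa>2k$, a variant of our method uses $\tilde O(d\,\epsilon^{-2}T^{1/k})$ samples.

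## 1. Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^d}\ F(x):=\mathbb E_{\xi\sim D(x)}[f(x,\xi)],\tag{1}$$

in which the loss $f$ is known, the map $D$ is unknown, and $F$ may be non-convex (Perdomo et al., 2020). A seller, for example, knows how profit depends on prices and demand, but learns about demand only by posting prices.

Hikima, Sawada and Fujino (2025) asked how knowledge of $f$ can reduce the cost of such experiments. They steer a zeroth-order method with the partial gradient $\mathbb E_{D(x)}[\nabla_xf(x,\xi)]$, which we call the *guide*. The guide helps in their experiments, but their $O(d^4\epsilon^{-6})$ sample bound holds whatever its value is. They leave open how its use should depend on the size of the remaining, unknown part of the gradient. Under their assumptions that size is at most $\kappa:=\theta L_\xi$, where $D$ is $\theta$-Lipschitz and $f$ is $L_\xi$-Lipschitz in $\xi$.

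We determine what knowledge of $f$ is worth in deployments, as a function of $\kappa$. Each deployment of $x$ reveals $D(x)$, and computation is not charged. A *sequential* method deploys one decision per round, and a *batched* method deploys up to $d+1$. With $\epsilon/\kappa$ fixed and $T=H\Delta/\epsilon^2\to\infty$, the optimal number of rounds, in the worst case over losses and dimensions, is as follows (Corollary 4.9).

| Rounds | Sequential: $\epsilon/\kappa$ in | Batched: $\epsilon/\kappa$ in |
|---|---|---|
| unbounded | $(0,1)$ | none |
| $T^{1+o(1)}$ | $(1,\sqrt5)$ | $(0,2)$ |
| $T^{1/2+o(1)}$ | $(\sqrt5,3)$ | $(2,2\sqrt2)$ |
| $T^{1/k+o(1)}$ | $(\sqrt{4k-3},\sqrt{4k+1})$ | $(2\sqrt{k-1},2\sqrt k)$ |

In the sequential model, descent along the guide is nearly optimal for $\kappa<\epsilon<\sqrt5\kappa$. Above this window, evaluating the loss far from the deployed decision gives a polynomial saving, which local values and gradients cannot give (Remark 4.10). On the other hand, one deployment suffices when $\kappa=0$, while every fixed positive ratio $\kappa/\epsilon$ forces polynomially many.

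The upper bound confines a stationary point to successively smaller balls. Each reduction loses $2\kappa$ in accuracy, and deploying along one suitable line makes these losses add in squares. The lower bound places $k$ hard problems at widely separated length scales, so that their gradients add in squares while their sensitivities do not add. Matching the breakpoints requires a long chain of hidden directions whose slope nearly equals its Lipschitz constant.

The saving extends to samples. For fixed $\epsilon/\kappa>2k$ and fixed problem constants, $\tilde O(d\epsilon^{-2-2/k})$ samples suffice (Theorem 4.7). We do not claim that this sample bound is optimal.

**Notation.** Norms are Euclidean, and $B(x,r)$ is a closed ball. Vector inequalities and $x_+=\max(x,0)$ are coordinatewise, and $x_-=(-x)_+$. The vector $x_{>j}$ is $x$ with its first $j$ coordinates set to zero. A function is $H$-smooth if its gradient is $H$-Lipschitz.

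## 2. Related Work

### 2.1. Zeroth-Order Methods

Hikima & Takeda (2025) and Liu et al. (2026) obtain $O(d^2\epsilon^{-6})$ samples for (1) from loss values alone. Chayti et al. (2026) track the difference between the guide and the gradient. They reach the same order with a smoothness constant that can be smaller, and they can reduce deployments to $O(d\epsilon^{-2})$ by taking more samples. Du et al. (2026) use finite differences within a trust-region method.

### 2.2. Other Methods and Lower Bounds

**Retraining.** Stochastic descent along the guide is biased SGD. It reaches any fixed multiple $\epsilon>\kappa$ of the bias with $O(\epsilon^{-4})$ samples (Ajalloeian & Stich, 2020; see also Li & Wai, 2024). Shyam & Bullins (2026) prove lower bounds for biased local oracles. Mendler-Dünner et al. (2020) and Farina & Perdomo (2026) count deployments for a different target, performative stability.

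**Performative confidence bounds.** Our feedback model and inequality (2) below come from Jagadeesan et al. (2022). They seek a global optimum, at a worst-case cost exponential in the dimension.

**Localization.** Our penalty follows Ekeland (1974). Shrinking a region that contains a stationary point is the idea of gradient flow trapping (Bubeck & Mikulincer, 2020), and repeated recentering appears in recursive regularization (Allen-Zhu, 2018).

**Chain constructions.** Hidden random directions and soft projection are standard (Nemirovski, 1994; Carmon et al., 2020). In the chains of Carmon et al. and Kornowski (2026), forcing $N$ descent steps takes a Lipschitz constant of order at least $\sqrt N$ times the slope. We need a ratio close to one. Our multiscale construction was motivated by Bourgain's (1986) embedding of trees in Hilbert space.

## 3. Proposed Method

Section 3.1 describes the information in one deployment. Section 3.2 gives the localization step, and Section 3.3 gives the algorithms. The assumptions are stated in Section 4.1, and all proofs are in Appendix A.

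### 3.1. Models and Certificates

Deploying $x$ determines the whole function $G_x(y):=\mathbb E_{\xi\sim D(x)}[f(y,\xi)]$. The guide is $\nabla G_x(x)$.

**Lemma 3.1.** *Under Assumptions 4.1–4.3, for all $x,y$,*

$$|G_x(y)-F(y)|\le\kappa\|y-x\|,\qquad\|\nabla G_x(x)-\nabla F(x)\|\le\kappa.\tag{2}$$

**Definition 3.2.** A point $c$ is *$(\lambda,R)$-trapped* if $F(y)\ge F(c)-\lambda R$ for all $y\in B(c,R)$.

Given an integer $k\ge1$ and a margin $\eta\in(0,1)$, set

$$J=\lceil6k/\eta\rceil,\qquad\gamma=\epsilon/J,\qquad M=\lceil2J^2T^{1/k}\rceil,\qquad R_i=\frac{\Delta}{\gamma M^i}.$$

The origin is $(\gamma,R_0)$-trapped. Since $M^k\ge J^2T$, we also have $HR_k\le\gamma$.

### 3.2. Shrinking a Trap

Below, $\hat G_p$ is $G_p$ or its empirical estimate.

**Procedure** Shrink$(c,\lambda,R)$

1. Set $x=c$, $r=R/M$, and $\Omega(y)=(\lambda+\gamma)\sqrt{\|y-c\|^2+R^2/(4J)^2}$.
2. In *line mode*, let $P=\{x+(j/J)rv:j=-J,\dots,J\}$, where $v$ is a unit vector parallel to $x-c$ (arbitrary if $x=c$). In *point mode*, let $P=\{x\}$. Deploy every $p\in P$.
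3. Minimize $\hat G_p(y)+\kappa\|y-p\|+\Omega(y)$ over $p\in P$ and $y\in B(x,r)$.
4. If the minimum is at most $\hat G_x(x)+\Omega(x)-\gamma r$, move $x$ to the minimizing $y$ and go to step 2. Otherwise return $x$.

Near $x$, the penalty varies mainly along $v$. Line mode removes almost all uncertainty about $F$ in that direction. The errors caused by the penalty and by the distribution shift then lie in orthogonal directions.

If $f$ is convex in $x$, as linear pricing losses and logistic losses are, step 3 consists of convex programs. For general $f$ it may be computationally hard, but it uses no deployments.

### 3.3. The Algorithms

Put $\beta=\kappa$ in the sequential model and $\beta=0$ in the batched model. One round yields a vector $g$ with

$$\|g-\nabla F(x)\|\le\beta+\gamma.\tag{3}$$

In the sequential model, $g$ is the guide. In the batched model, $g$ consists of forward differences with step $\gamma/(H\sqrt d)$.

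**Algorithm 1** (localization with line probes)

1. Set $x=0$ and $\lambda_i=2\kappa\sqrt i+(4i+1)\gamma$.
2. For $i=0,\dots,k-2$, replace $x$ by Shrink$(x,\lambda_i,R_i)$ in line mode.
3. Obtain $g$ satisfying (3). If $g=0$, return $x$. Otherwise deploy $x'=x-R_kg/\|g\|$.
4. If $F(x)-F(x')>(\lambda_{k-1}+\gamma)R_k$, set $x=x'$ and go to step 3. Otherwise return $x$.

Comparing values across deployments can take many samples. The next variant avoids such comparisons.

**Algorithm 2** (localization with one sample batch per step)

1. Set $x=0$ and $\lambda_i=2\kappa i+(4i+1)\gamma$.
2. For $i=0,\dots,k-1$, replace $x$ by Shrink$(x,\lambda_i,R_i)$ in point mode, forming each $\hat G_x$ from $b$ fresh samples.
3. Return $x$.

## 4. Theoretical Analysis

### 4.1. Assumptions and Definitions

The data $\xi$ lie in a finite-dimensional Euclidean space.

**Assumption 4.1.** The loss $f$ is differentiable, $L_x$-Lipschitz in $x$, and $L_\xi$-Lipschitz in $\xi$.

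**Assumption 4.2.** $W_1(D(x),D(x'))\le\theta\|x-x'\|$ for all $x,x'$, and $\theta L_\xi\le\kappa$.

**Assumption 4.3.** $F$ is $H$-smooth, $F(0)-\inf F\le\Delta$, and $T:=H\Delta/\epsilon^2\ge1$.

These are the regularity assumptions of Hikima et al. (2025) without their variance bound. Our hard instances have zero variance, so they satisfy that bound too.

**Definition 4.4.** In either model, $\mathcal N$ is the least number of rounds with the following property. For every dimension and every loss, some randomized method that knows the loss and the constants outputs $\hat x$ with $\Pr(\|\nabla F(\hat x)\|\le\epsilon)\ge1/2$, for every $D$ satisfying the assumptions. The *breakpoints* are

$$\epsilon_k:=\sqrt{\beta^2+4k\kappa^2},\qquad k=0,1,2,\dots$$

### 4.2. Complexities of Our Methods

Assumptions 4.1–4.3 hold throughout this subsection.

**Lemma 4.5.** *Let $2\kappa\le\epsilon$ and $0\le\lambda\le\epsilon-\gamma$, and let $c$ be $(\lambda,R)$-trapped. Suppose that in each iteration of* Shrink,

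$$\big|\hat G_p(y)-\hat G_x(x)-G_p(y)+F(x)\big|\le\gamma r/2\quad\text{for all }p\in P,\ y\in B(x,r).\tag{4}$$

*Then* Shrink *stops within $2JM+1$ iterations. Its output is $(\lambda'+4\gamma,R/M)$-trapped, where $\lambda'=\sqrt{\lambda^2+4\kappa^2}$ in line mode and $\lambda'=\lambda+2\kappa$ in point mode.*

**Theorem 4.6.** *If $\epsilon_{k-1}\le(1-\eta)\epsilon$, Algorithm 1 returns $x$ with $\|\nabla F(x)\|\le\epsilon$ within $O(k^5\eta^{-4}T^{1/k})$ rounds. The implied constant is absolute.*

In particular, for $T\ge2$ and $\epsilon\ge4\kappa\sqrt{\lceil\log T\rceil}$, only $O(\log^5T)$ deployments are needed.

**Theorem 4.7.** *Let $2k\kappa\le(1-\eta)\epsilon$ and $\zeta\in(0,1)$. For a suitable absolute constant $C$, set*

$$Q=k(2JM+1)=O(k^4\eta^{-3}T^{1/k}),\qquad b=\Big\lceil C\,\frac{J^2L_x^2}{\epsilon^2}\Big(d+\log\frac{2Q}{\zeta}\Big)\Big\rceil.$$

*With probability at least $1-\zeta$, Algorithm 2 uses at most $Q$ deployments and $Qb$ samples and returns $x$ with $\|\nabla F(x)\|\le\epsilon$.*

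For fixed $k,\eta,H,\Delta,L_x$, this is $\tilde O(d\epsilon^{-2-2/k})$ samples. In its range of $\kappa$, it improves on $O(d^2\epsilon^{-6})$. It improves on biased SGD when $d\ll T^{1-1/k}$, up to logarithms.

### 4.3. Matching Lower Bound

**Theorem 4.8.** *For every integer $k\ge0$ and every $\eta\in(0,1)$ there are constants $C,T_0$ such that the following holds whenever $\epsilon_k\ge(1+\eta)\epsilon$ and $T\ge T_0$.*

- *If $k\ge1$, then $\mathcal N\ge T^{1/k}\exp(-C\sqrt{\log T})$, already in a dimension polynomial in $T$.*
- *If $k=0$, which is possible only in the sequential model, then $\mathcal N=\infty$.*

*The hard instances have a $C^1$ loss and point-mass distributions. The batched bound also holds with polynomially many (in $d$) deployments per round.*

Theorems 4.6 and 4.8 together give our main result.

**Corollary 4.9.** *In either model, fix $\epsilon/\kappa$ so that $\epsilon_{k-1}<\epsilon<\epsilon_k$ for some $k\ge1$. Then $\mathcal N=T^{1/k+o(1)}$ as $T\to\infty$.*

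**Remark 4.10.** Suppose a method can access $f$ only through values and gradients at one polynomial-size batch of points per round. It then needs $T^{1-o(1)}$ rounds in the worst case, even when $\kappa=0$. The exponents below one therefore require more of the loss than the guide.

## 5. Conclusion

For fixed $\epsilon/\kappa$ away from the breakpoints, we determined the exponent of the dimension-free deployment complexity of (1). It depends only on this ratio and takes the values $1,\frac12,\frac13,\dots$.

The behavior exactly at the breakpoints and the optimal sample complexity are not settled here. Our lower bound uses a non-convex loss in high dimension, so convex losses or a fixed dimension may permit smaller exponents.

## References

Ajalloeian, A. and Stich, S. U. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

Allen-Zhu, Z. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. *NeurIPS*, 2018.

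Bourgain, J. The metrical interpretation of superreflexivity in Banach spaces. *Israel J. Math.*, 56, 1986.

Bubeck, S. and Mikulincer, D. How to trap a gradient flow. *COLT*, 2020.

Carmon, Y., Duchi, J. C., Hinder, O., and Sidford, A. Lower bounds for finding stationary points I. *Math. Program.*, 184, 2020.

Chayti, E. M., Mirrokni, A., and Jaggi, M. Partially informed stochastic optimization via zeroth-order residual tracking. arXiv:2610.13871, 2026.

Du, S., Xie, M., and Dong, R. Trust-region optimization for performative prediction without response modeling. arXiv:2611.31492, 2026.

Ekeland, I. On the variational principle. *J. Math. Anal. Appl.*, 47, 1974.

Farina, G. and Perdomo, J. C. Stabilizing performative feedback loops with minimal model deployments. arXiv:2609.14065, 2026.

Hikima, Y., Sawada, H., and Fujino, A. Guided zeroth-order methods for stochastic non-convex problems with decision-dependent distributions. *ICML*, 2025.

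Hikima, Y. and Takeda, A. Zeroth-order gradient estimators under decision-dependent noise. arXiv:2510.24929, 2025.

Jagadeesan, M., Zrnic, T., and Mendler-Dünner, C. Regret minimization with performative feedback. *ICML*, 2022.

Kornowski, G. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780, 2026.

Lasry, J.-M. and Lions, P.-L. A remark on regularization in Hilbert spaces. *Israel J. Math.*, 55, 1986.

Li, Q. and Wai, H.-T. Stochastic optimization schemes for performative prediction with nonconvex loss. *NeurIPS*, 2024.

Liu, C., Wan, Z., Ye, H., and Lui, J. C. S. Stochastic non-smooth non-convex optimization with decision-dependent distributions. arXiv:2605.06549, 2026.

McShane, E. J. Extension of range of functions. *Bull. Amer. Math. Soc.*, 40, 1934.

Mendler-Dünner, C., Perdomo, J., Zrnic, T., and Hardt, M. Stochastic optimization for performative prediction. *NeurIPS*, 2020.

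Nemirovski, A. On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 10, 1994.

Perdomo, J., Zrnic, T., Mendler-Dünner, C., and Hardt, M. Performative prediction. *ICML*, 2020.

Shyam, A. and Bullins, B. On the limits of biased derivative information for nonconvex stochastic optimization. arXiv:2606.19553, 2026.

Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A. Proofs

### A.1. Technical Lemmas

These lemmas are used only for the lower bound. For $y\in\mathbb R^N$ and $0\le j\le N$, let $\tau_j(y)=\|y_{>j}\|$, so that $\tau_N=0$. Define

$$P_a(y)=\min_{0\le j\le N}\{aj+\tau_j(y)\},$$

and let $j_y(a)$ be the smallest minimizing index. For $0<a_0<A$, put

$$\Phi(y)=\int_{a_0}^AP_a(y)\frac{da}a,\qquad\Phi_x(y)=\int_{a_0}^A\big(aj_x(a)+\tau_{j_x(a)}(y)\big)\frac{da}a.$$

The function $\Phi_x$ is convex, $\Phi\le\Phi_x$, and $0\le\Phi\le AN$.

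**Technical Lemma A.1.** *Let $x\ge0$ and $y_i=\mu_ix_i$, where $1\ge\mu_1\ge\dots\ge\mu_N\ge0$. Then $\Phi_x(y)\le\Phi(y)+8\|x-y\|$.*

*Proof.* We may assume $\rho:=\|x-y\|>0$. Write $X_j=\tau_j(x)$ and $Y_j=\tau_j(y)$, so $0\le X_j-Y_j\le\rho$. For $p<q$ with $Y_p>0$,

$$\Big(1-\frac\rho{X_p}\Big)(X_p-X_q)\le Y_p-Y_q\le\Big(1+\frac{2\rho}{Y_p}\Big)(X_p-X_q).\tag{5}$$

The left inequality holds because monotonicity of $\mu$ gives $Y_q\le(Y_p/X_p)X_q$. The right one follows from $Y_p^2-Y_q^2\le X_p^2-X_q^2$.

Write $i=j_x(a)$ and $j=j_y(a)$. We must integrate $e(a)=a(i-j)+Y_i-Y_j\ge0$ against $da/a$. It vanishes when $i=j$, and we split the remaining $a$ into three sets.

*(i) $i<j$.* Here $Y_i>0$, since $e(a)\ge0$. Optimality of $i$ gives $a(j-i)\ge X_i-X_j$. By (5),

$$e(a)\le(Y_i-Y_j)\frac{2\rho}{Y_i+2\rho}\le\int_{Y_j}^{Y_i}\frac{2\rho}{t+2\rho}\,dt.$$

Fix $t>0$, and suppose that $t$ lies in the open interval of integration for both $a$ and $a'$. Then $p=j_x(a)<q=j_y(a')$. Optimality gives $a(q-p)\ge X_p-X_q$ and $a'(q-p)\le Y_p-Y_q$. By (5), $a'/a\le1+2\rho/t$. The set of such $a$ therefore has $da/a$-measure at most $\log(1+2\rho/t)$. By Tonelli's theorem, this case contributes at most

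$$\int_0^\infty\frac{2\rho}{t+2\rho}\log\Big(1+\frac{2\rho}t\Big)dt=\frac{\pi^2}3\rho<4\rho.$$

*(ii) $j<i$ and $X_j>2\rho$.* Now $a(i-j)\le X_j-X_i$. With $\bar t=\max(t,2\rho)$, (5) gives

$$e(a)\le(X_j-X_i)\frac\rho{X_j}\le\int_{X_i}^{X_j}\frac\rho{\bar t}\,dt.$$

If $t$ lies in the open interval for both $a$ and $a'$, then $p=j_y(a')<q=j_x(a)$. We have $a(q-p)\le X_p-X_q$ and $a'(q-p)\ge Y_p-Y_q$. Hence $\log(a/a')\le-\log(1-\rho/\bar t)\le2\rho/\bar t$. This case contributes at most $\int_0^\infty2\rho^2\bar t^{-2}dt=2\rho$.

*(iii) $j<i$ and $X_j\le2\rho$.* Let $p$ be the first index with $X_p\le2\rho$. Then $e(a)/a\le(j_x(a)-p)_+$. The concave function $a\mapsto P_a(x)-ap$ vanishes at $0$, is at most $X_p$, and has derivative $j_x(a)-p$ almost everywhere. Thus $\int_0^\infty(j_x(a)-p)_+\,da\le2\rho$.

The three contributions sum to at most $8\rho$. □

**Technical Lemma A.2.** *For $\nu\in(0,1/10]$ and $K\ge1$ there is $C_0$ such that, for every $N\ge2$ and $S:=Ne^{C_0\sqrt{\log N}}$, some $1$-Lipschitz, $(24/\nu)$-smooth function $\Psi:\mathbb R^N\to[0,S]$ satisfies:*

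*(a) $\Psi(x)=\Psi(x_+)$, $\nabla\Psi(x)\ge0$, and $\langle\nabla\Psi(x),x_+\rangle\le S$ for all $x$;*

*(b) $\|\nabla\Psi(x)\|\ge1-\nu$ whenever $\tau_n(x_+)\in[1,K]$ for some $n$.*

*Proof.* Put $\delta=\nu/12$, $a_0=K+2$, and $A=e^{C_0\sqrt{\log N}}$. Choose $C_0$ so large that, for all $N\ge2$,

$$\tfrac\delta2\log(A/a_0)>\sqrt{1+2\log(2AN+2)}.\tag{6}$$

With $\omega(h)=\sqrt{\delta^2+\|h\|^2}$, define

$$\Psi_0(x)=\min_y\{\delta\,\Phi(y_+)+\omega(x-y)\}.$$

This function is $1$-Lipschitz with values in $[0,S]$, and $\Psi_0-\|\cdot\|^2/(2\delta)$ is concave. By Danskin's theorem, its superdifferential $\partial\Psi_0(x)$ is the convex hull of the vectors $g=(x-y)/\omega(x-y)$ over minimizers $y$.

Since $\Phi(y_+)$ is coordinatewise nondecreasing, a minimizer has $y_i=x_i$ when $x_i\le0$, and $0\le y_i\le x_i$ otherwise. Hence $\partial\Psi_0(x)=\partial\Psi_0(x_+)$, and every supergradient satisfies $0\le g\le x_+/\delta$. In Steps 1–3 we take $x\ge0$.

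*Step 1: the form of a minimizer.* A minimizer $y$ also minimizes $\delta\Phi_y(\cdot)+\omega(x-\cdot)$. If $\tau_{i-1}(y)>0$, differentiating in coordinate $i$ gives

$$g_i=c_iy_i,\qquad c_i=\delta\int_{\{a\in[a_0,A]\,:\,j_y(a)<i\}}\frac{da}{a\,\tau_{j_y(a)}(y)}.$$

For these $i$ we have $y_i=x_i/(1+c_i\,\omega(x-y))$, with $c_i$ nondecreasing in $i$. All later coordinates of $y$ vanish. So Lemma A.1 applies to $y$.

Moreover, $\langle g,y\rangle=\delta\int_{a_0}^A\tau_{j_y(a)}(y)\,da/a\le\delta\Phi(y)$ and $\langle g,x-y\rangle\le\omega(x-y)$. Thus $\langle g,x\rangle\le S$ for every supergradient $g$.

*Step 2: minimizers are not close to $x$.* Write $X_j=\tau_j(x)$, and assume $X_n\in[1/2,K+1]$. We claim that every minimizer has $\|x-y\|>1/4$.

Suppose otherwise, and let $p$ be the first index with $X_p\le AN+1$. For $a\in[a_0,A]$, the index $j=j_y(a)$ satisfies $j\le n$ because $a>\tau_n(y)$. It satisfies $j\ge p$ because $\tau_j(y)\le P_a(y)\le AN$. Also $\tau_j(y)\ge X_j-1/4\ge X_j/2>0$. Therefore $\Phi_y$ is differentiable at $y$, and

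$$g=\delta\int_{a_0}^A\frac{y_{>j_y(a)}}{\tau_{j_y(a)}(y)}\frac{da}a.$$

Let $v_i=x_i/X_{\min(i-1,n)}$ for $i>p$, and $v_i=0$ otherwise. Then

$$\|v\|^2=1+\sum_{p<i\le n}\Big(1-\frac{X_i^2}{X_{i-1}^2}\Big)\le1+2\log\frac{X_p}{X_n}\le1+2\log(2AN+2).$$

For $j=j_y(a)$ and $i>j$ we have $v_i\ge y_i/X_j$. It follows that $\langle v,y_{>j}\rangle/\tau_j(y)\ge\tau_j(y)/X_j\ge1/2$. Hence $\langle v,g\rangle\ge\frac\delta2\log(A/a_0)>\|v\|$ by (6), which contradicts $\|g\|\le1$.

*Step 3: minimizers cannot cancel.* Keep the assumption of Step 2. Write a supergradient as $\bar g=\sum_l\alpha_l(x-y^l)/\omega_l$, where the $y^l$ are minimizers, $\omega_l=\omega(x-y^l)$, and the $\alpha_l$ are convex weights. Put

$$Z=\sum_l\frac{\alpha_l}{\omega_l}\le4,\qquad\alpha_l'=\frac{\alpha_l}{Z\omega_l},\qquad\bar y=\sum_l\alpha_l'y^l.$$

Then $\bar g=Z(x-\bar y)$ and $\sum_l\alpha'_l\omega_l=1/Z$. Convexity of $\Phi_x$ and Lemma A.1 give

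$$\Psi_0(x)-\omega(x-\bar y)\le\delta\Phi_x(\bar y)\le\sum_l\alpha'_l\big(\delta\Phi(y^l)+8\delta\omega_l\big)=\Psi_0(x)-\frac{1-8\delta}Z.$$

Thus $1-8\delta\le Z\omega(x-\bar y)\le4\delta+\|\bar g\|$, and so $\|\bar g\|\ge1-\nu$.

*Step 4: smoothing.* Following Lasry & Lions (1986), let

$$\Psi(x)=\max_z\{\Psi_0(z)-\|z-x\|^2/\delta\}\in[0,S].$$

We use the standard properties of the Moreau envelope of the $(1/\delta)$-weakly convex function $-\Psi_0$. The maximizer $\hat x$ is unique, $\Psi$ is $(2/\delta)$-smooth, and

$$g:=\nabla\Psi(x)=2(\hat x-x)/\delta\in\partial\Psi_0(\hat x).$$

Therefore $g\ge0$, $\|g\|\le1$, $\hat x\ge x$, and $\|\hat x-x\|\le\delta/2$. Step 3 at $\hat x_+$ gives (b). Step 1 gives $\langle g,x_+\rangle\le\langle g,\hat x_+\rangle\le S$.

Finally, if $x_i\le0$, then $2\hat x_i/\delta\le g_i\le(\hat x_i)_+/\delta$. This forces $\hat x_i\le0$ and $g_i=0$. Hence $\Psi(x)=\Psi(x_+)$. □

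**A hidden chain.** We now hide the coordinates of $\Psi$. Let $t_*=1+6/\nu$, and take $\Psi$ and $S$ from Lemma A.2 with $K=t_*+3$. Fix a smooth function $\chi$ that is $0$ on $(-\infty,1]$, is $1$ on $[t_*,\infty)$, and has $0\le\chi'\le\nu/3$. For $t\in\mathbb R^N$, define

$$z_j(t)=t_j-1+3\chi(t_{j-1}),\qquad t_0:=t_*.$$

The Jacobian of $z$ is $I+W$, where $W$ is nonnegative and subdiagonal, with $\|W\|\le\nu$.

Split $Nm^2$ coordinates into $N$ blocks, and split each block into $m$ cells of size $m$. A *key* $u_j$ has the value $m^{-1/2}$ at one coordinate in each cell of block $j$, and is zero elsewhere. The matrix $U=(u_1,\dots,u_N)$ has nonnegative orthonormal columns.

We need two maps that do not depend on the keys:

- The soft projection $\pi_\varrho(x)=\varrho\,\pi_1(x/\varrho)$. Here $\pi_1$ is radial and $1$-Lipschitz, equals the identity on $B(0,2)$, takes values in $B(0,3)$, and has an $O(1)$-Lipschitz Jacobian.
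- For a closed convex set $\mathcal C$, the penalty $\mathrm{pen}_{\mathcal C}$. With $s=\operatorname{dist}(x,\mathcal C)$, it equals $s^2$ for $s\le1$ and $2s-1$ otherwise. It is $2$-smooth and $2$-Lipschitz.

Take $\varrho=9S/\nu$ and $\mathcal C=\{x\ge0:\|x\|\le\varrho\}$. Write $t=U^\top\pi_\varrho(x)$ and $z=z(t)$, and define

$$\phi_U(x)=\mathrm{pen}_{\mathcal C}(x)-\Psi(z),$$

$$\xi_U(x)=\Big(\pi_\varrho(x)-2\sum_j(z_j)_+u_j,\ \ \nu\sum_j\min\{1,(1+2z_j)_+\}\,e_{u_j}\Big).\tag{7}$$

The $e_u$ are orthonormal vectors indexed by all possible keys. The first component of $\xi_U$ folds space along the active keys, which produces the factor $2$ in the breakpoints. The second component identifies those keys.

**Technical Lemma A.3.** *For all $U,U'$ and $x$, the following hold.*

*(a) $\phi_U$ is $4$-Lipschitz and smooth with a constant depending only on $\nu$. Also $\phi_U(0)\le0$, $\phi_U\ge-S$, and $|\phi_U-\phi_{U'}|\le S$. The map $\xi_U$ is $(1+5\nu)$-Lipschitz.*

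*(b) If $t_N\le1/2$, then $\|\nabla\phi_U(x)\|^2\ge1-6\nu$.*

*(c) If $\phi_U(x)\ne\phi_{U'}(x)$, then $\|\xi_U(x)-\xi_{U'}(x)\|\ge\max\{\nu,\,2|\phi_U(x)-\phi_{U'}(x)|\}$.*

*(d) If $t_l\le1/2$ for all $l\ge j$, then $z_l\le-1/2$ for all $l>j$, so those terms of (7) vanish.*

*Proof.* (a) The statements about $\phi_U$ follow from Lemma A.2 and the chain rule. For two inputs of $\xi_U$, write $z_+-z'_+=\Theta(z-z')$, where $\Theta$ is diagonal with entries in $[0,1]$. We have $\|I-2U\Theta U^\top\|\le1$ and $\|(z-z')-(t-t')\|\le\nu\|t-t'\|$. So the first component of (7) is $(1+2\nu)$-Lipschitz. The second is $2\nu(1+\nu)$-Lipschitz.

(b) If $\operatorname{dist}(x,\mathcal C)\ge1$, then $\|\nabla\phi_U(x)\|\ge2-(1+\nu)$, which suffices. Otherwise $\pi_\varrho$ is the identity near $x$, and $t\ge-1$ because the keys are nonnegative unit vectors.

Let $j\in\{0,\dots,N-1\}$ be the last index with $t_j\ge t_*$. Then $z_{j+1}\ge1$, and $z_l\le t_*+2$ for all $l>j$. So the last tail $\tau_n(z_+)$ that is at least $1$ is at most $t_*+3$. By Lemma A.2, $g=\nabla\Psi(z)\ge0$ has norm at least $1-\nu$. Hence $q=U(I+W)^\top g$ is nonnegative and has norm at least $1-\nu$.

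Since $t_l\le(z_l)_++1$ and $(Wt)_l\le\nu t_*\le7$,

$$\langle q,x\rangle=\langle g,t+Wt\rangle\le S+8\sqrt N\le9S.$$

We have $\nabla\mathrm{pen}_{\mathcal C}(x)=2(\mu x-(1-\mu)x_-)$, where $\mu=(1-\varrho/\|x_+\|)_+\le1/\varrho$. Its inner product with $q$ is at most $18S/\varrho=2\nu$. Therefore

$$\|\nabla\phi_U(x)\|^2=\|\nabla\mathrm{pen}_{\mathcal C}(x)-q\|^2\ge(1-\nu)^2-4\nu\ge1-6\nu.$$

(c) Primes now refer to $U'$. Block $j$ of $Uz_+$ has norm $(z_j)_+$, so

$$|\phi_U(x)-\phi_{U'}(x)|\le\|z_+-z'_+\|\le\|Uz_+-U'z'_+\|\le\tfrac12\|\xi_U(x)-\xi_{U'}(x)\|.$$

Suppose $\|\xi_U(x)-\xi_{U'}(x)\|<\nu$. Whenever $u_j\ne u'_j$, the second component of (7) forces $z_j,z'_j<0$. Then $t_j,t'_j<1$, so $\chi(t_j)=\chi(t'_j)=0$. Whenever $u_j=u'_j$, we have $t_j=t'_j$. So all values of $\chi$ agree, $z_+=z'_+$, and $\phi_U(x)=\phi_{U'}(x)$.

(d) For $l>j$ we have $\chi(t_{l-1})=0$, so $z_l=t_l-1$. □

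### A.2. Proofs of the Main Lemmas and Theorems

#### A.2.1. Proof of Lemma 3.1

Since $f(y,\cdot)$ is $L_\xi$-Lipschitz, $|G_x(y)-G_y(y)|\le L_\xi W_1(D(x),D(y))\le\kappa\|y-x\|$. The function $G_x$ is differentiable by dominated convergence. Letting $y\to x$ gives the gradient bound. □

#### A.2.2. Proof of Lemma 4.5

Put $\Lambda=\lambda+\gamma\le\epsilon$, $\delta=R/(4J)\ge r$, and $V=F+\Omega$. By (2) and (4), each move decreases $V$ by at least $\gamma r/2$.

We show by induction that $\|x-c\|\le R-r$. The next point $y$ lies in $B(c,R)$, so $F(y)\ge F(c)-\lambda R$. Together with $V(y)\le V(c)$, this gives $\Lambda\|y-c\|\le\lambda R+\Lambda\delta$. Thus

$$\|y-c\|\le R-\gamma R/\Lambda+\delta\le R-3\delta\le R-r.$$

On $B(c,R)$ we have $V\ge V(c)-\lambda R$. So there are at most $2\lambda R/(\gamma r)\le2JM$ moves.

At termination, (2) and (4) give, for all $y\in B(x,r)$ and $p\in P$,

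$$F(x)-F(y)\le\Omega(y)-\Omega(x)+2\kappa\|y-p\|+\tfrac32\gamma r.\tag{8}$$

Since $\Omega$ is $\Lambda$-Lipschitz, this proves the claim in point mode.

In line mode, write $y-x=sv+h$ with $h\perp v$. The gradient $\nabla\Omega(x)$ is parallel to $v$, and $\Omega$ is $(\Lambda/\delta)$-smooth. Using $M\ge2J^2$,

$$\Omega(y)-\Omega(x)\le\Lambda|s|+\frac{\Lambda r^2}{2\delta}\le\Lambda|s|+\gamma r.$$

Some $p\in P$ has $\|y-p\|\le\|h\|+r/(2J)$, and $\kappa/J\le\gamma/2$. By (8) and the Cauchy–Schwarz inequality,

$$F(x)-F(y)\le\Lambda|s|+2\kappa\|h\|+3\gamma r\le\big(\sqrt{\lambda^2+4\kappa^2}+4\gamma\big)r.\qquad\square$$

#### A.2.3. Proof of Theorem 4.6

We have $6k\gamma\le\eta\epsilon$. If $k\ge2$, it follows that $2\kappa\le\epsilon$ and that $\lambda_i+\gamma\le\epsilon$ for $i\le k-1$. Also $\sqrt{\lambda_i^2+4\kappa^2}+4\gamma\le\lambda_{i+1}$. By Lemma 4.5, the point that enters step 3 is $(\lambda_{k-1},R_{k-1})$-trapped. For $k=1$ this holds at the origin.

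Step 4 accepts fewer than $M$ moves. Indeed, $M$ moves would stay within distance $R_{k-1}$ and decrease $F$ by more than $\lambda_{k-1}R_{k-1}$.

If the algorithm stops with $g\ne0$, then smoothness and $HR_k\le\gamma$ give $\langle\nabla F(x),g\rangle\le a\|g\|$, where $a=\lambda_{k-1}+2\gamma$. This inequality also holds if $g=0$. Hence

$$\|\nabla F(x)\|^2=\|\nabla F(x)-g\|^2+2\langle\nabla F(x),g\rangle-\|g\|^2\le(\beta+\gamma)^2+a^2.$$

Since $a=2\kappa\sqrt{k-1}+(4k-1)\gamma$, we obtain $\|\nabla F(x)\|\le\epsilon_{k-1}+4k\gamma\le\epsilon$. The number of rounds is at most

$$(k-1)(2JM+1)(2J+1)+2M=O(kJ^4T^{1/k}).\qquad\square$$

#### A.2.4. Proof of Theorem 4.7

Condition on the past, and let $Z(y)=\hat G_x(y)-G_x(y)$. By Hoeffding's lemma, $Z(y)-Z(y')$ is sub-Gaussian with parameter $L_x\|y-y'\|/\sqrt b$. Dudley's tail bound (Vershynin, 2018, Theorem 8.1.6), applied to a Euclidean ball, gives an absolute constant $C'$ such that

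$$\sup_{y\in B(x,r)}|Z(y)-Z(x)|\le C'L_xr(\sqrt d+u)/\sqrt b$$

with probability at least $1-2e^{-u^2}$. With the stated $b$, a union bound shows that (4) holds at each of the first $Q$ deployments with probability at least $1-\zeta$.

On this event, Lemma 4.5 applies to all $k$ calls. The algorithm stops within $Q$ deployments at a $(\lambda_k,R_k)$-trapped point $x$. Comparing $x$ with a step of length $R_k$ along $-\nabla F(x)$ gives

$$\|\nabla F(x)\|\le\lambda_k+HR_k/2\le2k\kappa+6k\gamma\le\epsilon.\qquad\square$$

#### A.2.5. Proof of Theorem 4.8

Decreasing $\kappa$ only shrinks the problem class, so assume $\epsilon_k=(1+\eta)\epsilon$. In particular, $\kappa\le2\epsilon$. Choose $\nu\in(0,1/10]$ so small that

$$(1+\eta)^2(1-6\nu)>\kappa_0^2,\qquad\text{where }\kappa_0:=(1+2\nu)(1+5\nu).\tag{9}$$

*Step 1: chains at separated scales.* Write $x=(x^0,\dots,x^k)$ with $x^i\in\mathbb R^{Nm^2}$. Let $\mathbf U=(U^1,\dots,U^k)$ consist of independent uniform keys. Let $w$ be an independent uniform unit vector in the sequential model, and let $w=0$ in the batched model. Thus $\beta=\kappa\|w\|$.

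Put $\ell_i=(15S/\nu^2)^i/S$ for $i\ge0$, and define

$$E_{\mathbf U}(x)=\mathrm{pen}_{B(0,1)}(x^0)+\sum_{i=1}^k2\ell_i\,\phi_{U^i}(x^i/\ell_i),\qquad\Xi_{\mathbf U}(x)=\big(\ell_i\,\xi_{U^i}(x^i/\ell_i)\big)_{i=1}^k.$$

Let $D(x)$ be the point mass at $(\Xi_{\mathbf U}(x),\langle w,\pi_1(x^0)\rangle)$. This map is $(1+5\nu)$-Lipschitz. The objective will be

$$F(x)=E_{\mathbf U}(x)-\langle w,\pi_1(x^0)\rangle.$$

By Lemma A.3(a), $F$ is $C_1$-smooth with $C_1=C_1(\nu)$, and $F(0)-\inf F\le7(15S/\nu^2)^k$.

*Step 2: one loss for all instances.* Suppose $E_{\mathbf U}(x)\ne E_{\mathbf U'}(x)$, and put $\rho=\|\Xi_{\mathbf U}(x)-\Xi_{\mathbf U'}(x)\|$. Let $i$ be the largest index at which the summands differ.

By Lemma A.3(c), the $i$th summands differ by at most $\rho$, and $\nu\rho\ge\nu^2\ell_i=15S\ell_{i-1}$. The lower summands differ by at most $4S\ell_{i-1}$ in total. Since $S\ell_{i-1}\ge1$,

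$$|E_{\mathbf U}(x)-E_{\mathbf U'}(x)|+8\le(1+\nu)(\rho-2).\tag{10}$$

Following McShane (1934), define

$$f_0(x,\xi,s)=\min_{\mathbf U',\,|s'|\le4}\Big\{E_{\mathbf U'}(x)-s'+(1+\nu)\sqrt{(\|\xi-\Xi_{\mathbf U'}(x)\|-1)_+^2+(s-s')^2}\Big\}.$$

This function is Lipschitz in $x$ and $(1+\nu)$-Lipschitz in the data $(\xi,s)$. We claim that

$$f_0=E_{\mathbf U}(x)-s\quad\text{on the open tube }\{\|\xi-\Xi_{\mathbf U}(x)\|<1,\ |s|<4\}.$$

The choice $(\mathbf U',s')=(\mathbf U,s)$ attains this value. A choice with $E_{\mathbf U'}(x)=E_{\mathbf U}(x)$ gives at least $E_{\mathbf U}(x)-s'+|s-s'|$. Any other choice gives at least $E_{\mathbf U}(x)+4$ by (10). This proves the claim, and shows that $f_0$ is $C^1$ on the union of the tubes.

That union contains a neighborhood of fixed width around $\Gamma=\bigcup_{\mathbf U}\{(x,\Xi_{\mathbf U}(x),s):|s|\le3\}$. Choose a smooth $[0,1]$-valued cutoff $\vartheta$ with bounded gradient, equal to $1$ on $\Gamma$ and supported in the union. Let $f_1$ be a mollification of $f_0$ so fine that $\|\nabla\vartheta\|_\infty\|f_0-f_1\|_\infty\le\nu$. Then

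$$f=\vartheta f_0+(1-\vartheta)f_1$$

is $C^1$, Lipschitz in $x$, and $(1+2\nu)$-Lipschitz in the data. It equals $f_0$ on $\Gamma$ and does not depend on $(\mathbf U,w)$. So each pair $(f,D)$ has the objective $F$, with $\theta L_\xi\le\kappa_0$.

*Step 3: each round reveals at most one key per chain.* Consider a method with $N-1$ rounds, fix its internal randomness, and treat its output as a query in round $N$.

Define a simulated run in which the answers in round $j$ omit all terms of index greater than $j$ from (7), in every chain. In this run, the queries of round $j$ are independent of all keys of index at least $j$.

For a fixed $y$ with $\|y\|\le3\varrho$ and a uniform key $u$, the variable $\langle u,y\rangle$ has mean at most $3\varrho/\sqrt m$. It is a sum of independent terms whose squared ranges total at most $36\varrho^2/m$. For $m\ge144\varrho^2$, Hoeffding's inequality gives

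$$\Pr(\langle u,y\rangle>1/2)\le\exp\big(-m/(288\varrho^2)\big).$$

The number of query–key pairs is polynomial in $m$. So, with probability tending to one as $m\to\infty$, every query of every round $j$ has $t_l\le1/2$ for all $l\ge j$ in every chain.

On this event, Lemma A.3(d) and induction show that the real and simulated runs coincide. By Lemma A.3(b), the output then satisfies

$$\|\nabla_{x^i}F(\hat x)\|^2\ge4(1-6\nu),\qquad i=1,\dots,k.$$

*Step 4: the extra direction in the sequential model.* Condition on $\mathbf U$. The answers depend on $w$ only through its inner products with the $x^0$-parts of the queries. Orthonormalize these $N$ vectors in order, padding if necessary, to obtain $v_1,\dots,v_N$.

Each $v_j$ is determined by the earlier inner products. Rotational invariance therefore gives $\mathbb E\langle w,v_j\rangle^2\le1/(Nm^2-N)$. Hence $\sum_j\langle w,v_j\rangle^2\le\nu$ with probability tending to one.

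If $\|\hat x^0\|\ge2$, then $\|\nabla_{x^0}F(\hat x)\|\ge2-1=1$. Otherwise $\nabla_{x^0}F(\hat x)$ is a multiple of $\hat x^0$ minus $w$, so its squared norm is at least $1-\nu$ on this event.

In both models, it follows that with probability greater than $1/2$,

$$\|\nabla F(\hat x)\|^2\ge(4k+\|w\|^2)(1-6\nu).\tag{11}$$

A value of $m$ polynomial in $N$ suffices. These bounds are uniform in the method's internal randomness. By averaging, some fixed instance satisfies (11) with probability greater than $1/2$.

*Step 5: scaling.* Put $\alpha=\kappa/\kappa_0\le2\epsilon$ and $h=\alpha C_1/H$. Replace $f(x,\cdot)$ by $\alpha hf(x/h,\cdot)$, and replace $D(x)$ by $D(x/h)$. The new instance has $\theta L_\xi\le\kappa$ and an $H$-smooth objective. By (9) and (11), its squared gradient norm at the output is at least

$$\epsilon_k^2(1-6\nu)/\kappa_0^2>\epsilon^2.$$

Its initial gap is at most $\Delta$ provided that

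$$28C_1\big(15Ne^{C_0\sqrt{\log N}}/\nu^2\big)^k\le T.$$

For $k\ge1$, this holds with $N=\lceil T^{1/k}e^{-C\sqrt{\log T}}\rceil+1$ once $C$ and $T_0$ are large enough. For $k=0$, it holds for every $N$ once $T\ge28C_1$. □

#### A.2.6. Proof of Remark 4.10

Take a constant map $D$ and the loss $f(x,\xi)=\phi_U(x)$, with $U$ hidden from the method. Under the condition of Lemma A.3(d), the identity $\Psi(z)=\Psi(z_+)$ shows that $\phi_U(x)$ and $\nabla\phi_U(x)$ can be computed from $u_1,\dots,u_j$ alone. Step 3 above therefore applies to value and gradient queries, and $N-1$ rounds leave $\|\nabla\phi_U(\hat x)\|^2\ge1-6\nu$ with high probability. Taking $\nu=1/10$ and rescaling as in Step 5 with $\alpha=2\epsilon$ allows $N=T^{1-o(1)}$. □
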